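\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\eps}{\varepsilon}

\title{Steady States of Neural Energy Descent:\\ A Sharp Exponential Width Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how wide a network must be before Neural Energy Descent (NED) has an accurate steady state. We answer the question for $-\nu u''+bu'=f$ on an interval, with $b>0$, and networks with one hidden ReLU$^k$ layer, $k\ge2$, and a trainable polynomial part. Let $\Pe=\nu^{-1}\int b$ be the P\'eclet number. If $u^{(k+1)}$ does not vanish, the threshold width is $\exp\big((1+o(1))\Pe/(k(2k+1))\big)$. Below it, the error of every steady state is bounded away from zero, although the solution is smooth and can be approximated with a width independent of $\nu$. Above it, steady states exist and converge at the usual spline rate. An exponential width is necessary for every smooth solution that is not a polynomial of degree at most $k$. For constant drift, polynomial width suffices if the hidden layer is frozen or the depth grows logarithmically.
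\end{abstract}

\section{Introduction}

Marching an evolution equation to equilibrium is a standard way of solving a stationary partial differential equation (PDE). In a fixed finite element space, the equilibrium is the Galerkin solution. For a coercive operator, symmetric or not, this solution exists and is quasi-optimal. Approximation theory therefore tells us how large the space has to be.

Neural networks replace the fixed space by a nonlinear family. Their parameters can be evolved by projecting the PDE onto the tangent space of the family \cite{DZ,BPV}, and the resulting error can be bounded a posteriori by the projection residual \cite{ZCVP}. Hao, Wang, Xu and Yang \cite{HWXY} turned this idea into a training method, Neural Energy Descent (NED), whose output is a steady state of the parameter flow. They construct smooth network paths that approximate the PDE solution, and they assign the same accuracy to the steady state. Those paths are not shown to follow the flow, however. For symmetric operators the steady states are the critical points of an energy, whose minimum need not be attained \cite{Zu,Fe}. With convection that energy is no longer available, and it is not clear that an accurate steady state exists.

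The closest earlier work concerns moving finite elements \cite{MM,Ba}, which apply the same projection to piecewise linear functions with free nodes. For symmetric problems, stable steady states give locally optimal meshes \cite{Ji}. Under convection, nodes are observed to follow the flow and collect at the outflow \cite{ZB,Mi}, and particular steady states have been computed \cite{Do}. Formal continuum limits for linear elements predict a node density that depends exponentially on the drift \cite{TS,Ze}. We know of no rigorous bound on the number of nodes or neurons that an accurate steady state requires under convection.

This paper determines that number on the exponential scale for shallow ReLU$^k$ networks in one dimension. It is $e^{\Pe/10}$ for the quadratic activation in the theory of \cite{HWXY}, and $e^{\Pe/21}$ for the cubic activation in its PDE experiments. The lower bound assumes nothing about the size of the weights or the spacing of the break points. It combines a multiplier identity of Rellich--Pohozaev type with exponential weights in the manner of Agmon \cite{Ag}. The matching existence theorem combines a second weighted identity with classical tools for free-knot splines: double zeros and zero counting for monosplines \cite{Br}, continuation by degree \cite{BCSW}, and Borsuk's theorem as used for quadrature formulas \cite{BBD}.

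Section 2 describes the setting and Section 3 states the main theorems. Section 4 compares them with frozen and deep networks, and Section 5 concludes. The main proofs are in the appendix.

\section{Main Setting of NED}

\subsection{NED for Convection--Diffusion Equations}

Fix $b,u\in C^\infty[0,1]$ with $b>0$. For $0<\nu\le1$ put
\[
\mL v=-\nu v''+bv',\qquad f=\mL u .
\]
The task is to recover $u$ from $f$, $u(0)$ and $u(1)$. Since $u$ does not depend on $\nu$, there is no boundary layer to resolve.

Fix an integer $k\ge2$ and let $\sigma(y)=\max\{y,0\}^k$. Write $\PP_m$ for the polynomials of degree at most $m$. A network of width $N$ is
\begin{equation}\label{eq:net}
\Phi(x;\theta)=P(x)+\sum_{j=1}^N c_j\,\sigma(a_jx+d_j),\qquad P\in\PP_k,
\end{equation}
where $\theta$ consists of all $a_j,c_j,d_j$ and the coefficients of $P$. We build in the boundary values by setting
\begin{equation}\label{eq:bc}
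U(\cdot\,;\theta)=\Phi+\mathcal I(u-\Phi),
\end{equation}
where $\mathcal I$ is affine interpolation at $0$ and $1$. In \cite{HWXY} the network is instead multiplied by a cutoff. The choice \eqref{eq:bc} keeps $U$ a spline of degree $k$.

Let $J(\theta)=\nabla_\theta U$, regarded as a linear map into $L^2(0,1)$. Let $T_\theta$ be its range and $R(\theta)=f-\mL U$. With sample averages replaced by integrals, NED is the flow
\begin{equation}\label{eq:ned}
\dot\theta=J(\theta)^+R(\theta),
\end{equation}
where $^+$ denotes the Moore--Penrose inverse. Thus $\partial_tU$ is the orthogonal projection of $R$ onto $T_\theta$.

\subsection{Steady States of NED}

\begin{definition}
A parameter $\theta$ is a \emph{steady state} if $R(\theta)\perp T_\theta$.
\end{definition}

The condition reads $J^*R=0$, so Tikhonov regularization of \eqref{eq:ned} does not change it. A parameter left fixed by almost every batch of uniform samples also satisfies it, as one sees by taking expectations.

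\begin{lemma}
If a solution of \eqref{eq:ned} converges to $\theta^*$, then $\theta^*$ is a steady state.
\end{lemma}

\begin{proof}
The maps $J$ and $R$ are continuous in $\theta$, and $\|\partial_tU\|_{L^2}\le\|R\|_{L^2}$. For $v=J(\theta^*)\xi$ we obtain
\[
\tfrac{d}{dt}\langle U,v\rangle=\langle R(\theta(t)),J(\theta(t))\xi\rangle+o(1)\longrightarrow\langle R(\theta^*),v\rangle .
\]
The limit is zero because $\langle U,v\rangle$ converges.
\end{proof}

\section{Steady-State Approximation Theory for NED}

Splines on a uniform mesh show that \eqref{eq:bc} can approximate $u$ in $H^1$ with error $O(N^{-k})$, whatever $\nu$ is. For steady states the following quantity enters.

\begin{definition}
For a closed interval $I\subseteq[0,1]$ of positive length, let
\[
\Pe(I)=\frac1\nu\int_Ib,\qquad N_*(I)=\exp\Big(\frac{\Pe(I)}{k(2k+1)}\Big).
\]
We write $\Pe$ and $N_*$ when $I=[0,1]$.
\end{definition}

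The first theorem is a lower bound. It applies, for a suitable $I$, to every smooth $u\notin\PP_k$.

\begin{theorem}\label{thm:lower}
Suppose that $u^{(k+1)}$ has no zero in $I$, and let $\delta\in(0,1)$. There are $\eps,\nu_0>0$, depending only on $k,b,u,I,\delta$, with the following property. For $\nu\le\nu_0$, every steady state of width $N$ with $\|U-u\|_{L^2}\le\eps$ satisfies
\[
N\ge N_*(I)^{1-\delta}\qquad\text{and}\qquad\|U-u\|_{H^1}\ge\Big(\frac{N_*(I)^{1-\delta}}{N}\Big)^k .
\]
\end{theorem}

The second theorem shows that both inequalities have the correct exponent.

\begin{theorem}\label{thm:upper}
Suppose that $u^{(k+1)}$ has no zero in $[0,1]$, and let $\delta\in(0,1)$. There is $\nu_0=\nu_0(k,b,u,\delta)>0$ such that, for $\nu\le\nu_0$ and every $N\ge N_*^{1+\delta}$, some steady state of width $N$ satisfies
\[
\|U-u\|_{H^1}\le\Big(\frac{N_*^{1+\delta}}{N}\Big)^k .
\]
\end{theorem}

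\begin{corollary}\label{cor}
Suppose that $u^{(k+1)}$ has no zero in $[0,1]$. Let $N(\nu,\eps)$ be the least width that admits a steady state with $\|U-u\|_{L^2}\le\eps$. Then
\[
\lim_{\eps\to0}\liminf_{\nu\to0}\frac{\log N(\nu,\eps)}{\Pe}
=\lim_{\eps\to0}\limsup_{\nu\to0}\frac{\log N(\nu,\eps)}{\Pe}=\frac1{k(2k+1)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} with $I=[0,1]$ and Theorem \ref{thm:upper} with $N=\lceil N_*^{1+2\delta}\rceil$. Then let $\delta\to0$.
\end{proof}

For example, $u=1/(x+2)$, a translate of the one-dimensional PDE solution tested in \cite{HWXY}, satisfies the hypothesis for every $k$.

The constant has the following informal explanation. Let $w=(U-u)'$. Local translations and dilations of the network are nearly tangent directions. Testing the residual against them gives, to leading order,
\[
\int\big(b\chi-(k+\tfrac12)\nu\chi'\big)w^2\approx0
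\]
for weights $\chi$ that vary slowly on the scale of the mesh. Hence the local mean of $w^2$ decays downstream at the rate $b/((k+\frac12)\nu)$. Since $|w|$ has size $h^k$ where the break points have spacing $h$, their density grows at the rate $b/(k(2k+1)\nu)$. A steady state can therefore be moderately accurate upstream only by being exponentially accurate downstream.

The polynomial $P$ can be supplied by $k+1$ neurons whose pre-activations are positive on $[0,1]$ and pairwise non-proportional. So Theorem \ref{thm:upper} holds for ordinary shallow networks with $k+1$ additional neurons. Theorem \ref{thm:lower} covers every steady state of an ordinary shallow network that has $k+1$ neurons of this kind.

\section{Frozen and Deep Networks as a Comparison}

The exponential width comes from the freedom of the break points to move. It disappears if they are frozen, or if depth is used to avoid them. The second construction below uses filling polynomial architectures \cite{KTB} and the scaling idea of lazy training \cite{COB}.

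\begin{proposition}\label{prop}
Let $b\equiv1$.
\begin{enumerate}[label=(\roman*)]
\item Freeze $a_j=1$ and $d_j=-j/(N+1)$ in \eqref{eq:net}. Then NED converges from every initial value, and the limit has $H^1$ error at most $C(k,u)\,\nu^{-1}N^{-k}$.
\item Let $\Phi$ be a fully connected network with activation $\sigma$ and $L$ hidden layers, the $\ell$-th of width $k^\ell+1$. From a suitable initial value, NED with all parameters trained converges to a steady state. For every $m$, its $H^1$ error is at most $C(m,u)\,\nu^{-1}k^{-mL}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that along the flow $T_\theta$ is a fixed space $V$ containing $U-\mathcal Iu$. Then $U$ solves the linear Galerkin evolution in $V$. Since $\langle\mL v,v\rangle=\nu\|v'\|_{L^2}^2$ on $V$, we have $\|\partial_tU\|_{L^2}\le e^{-\pi^2\nu t}\|R(\theta_0)\|_{L^2}$. By C\'ea's lemma, the $H^1$ error of the limit is at most $C/\nu$ times the best error in $\mathcal Iu+V$. This proves (i).

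For (ii), the $k$-th powers of those elements of $\PP_n$ that are positive on $[0,1]$ span $\PP_{kn}$. Indeed, a linear functional annihilating them annihilates all $k$-th powers, and by polarization all $k$-fold products. So we can choose the hidden parameters such that all pre-activations are positive and layer $\ell$ outputs a basis of $\PP_{k^\ell}$. This persists on a closed ball of some radius $\varrho$, on which $T_\theta=\PP_{k^L}\cap H_0^1$ and $J^+$ is smooth.

Define $\theta_0$ by multiplying the weights and biases of the last hidden layer by $\Lambda\ge1$ and setting the output layer to zero. Within distance $\varrho$ of $\theta_0$, the last hidden layer outputs $\Lambda^k$ times a basis from a compact family. Hence $\|J^+\|\le C_L\Lambda^{-k}$ there. As $R(\theta_0)$ does not depend on $\Lambda$, the parameter path has length less than $\varrho$ for large $\Lambda$. It therefore exists for all time and converges. Polynomial approximation of $u$ gives the error bound.
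\end{proof}

For fixed accuracy, depth $O(\log\Pe)$ and width $O(\Pe^{1/m})$ thus suffice. Together with Theorem \ref{thm:lower}, this is an exponential depth separation for steady states, on targets that shallow networks approximate well.

\section{Conclusion}

We have found the sharp exponential width at which shallow NED acquires accurate steady states for one-dimensional convection--diffusion. In particular, a network approximation rate does not carry over to steady states with a constant polynomial in the P\'eclet number. We have not proved that the steady states of Theorem \ref{thm:upper} are stable, and Theorem \ref{thm:lower} does not address parameter trajectories that fail to converge. Those questions remain open, as do the cases of fixed depth $L\ge2$ and of higher dimension.

\begin{thebibliography}{99}\small
\bibitem{Ag} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
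\bibitem{Ba} M. J. Baines. \emph{Moving Finite Elements}. Oxford University Press, 1994.
\bibitem{BCSW} D. L. Barrow, C. K. Chui, P. W. Smith, and J. D. Ward. Unicity of best mean approximation by second order splines with variable knots. \emph{Math. Comp.}, 32, 1978.
\bibitem{BBD} B. D. Bojanov, D. Braess, and N. Dyn. Generalized Gaussian quadrature formulas. \emph{J. Approx. Theory}, 48, 1986.
\bibitem{Br} D. Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.
\bibitem{BPV} J. Bruna, B. Peherstorfer, and E. Vanden-Eijnden. Neural Galerkin schemes with active learning for high-dimensional evolution equations. \emph{J. Comput. Phys.}, 496, 2024.
\bibitem{COB} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{dB} C. de Boor. \emph{A Practical Guide to Splines}. Springer, 2001.
\bibitem{De} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
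\bibitem{Do} J. D. P. Donnelly. Some exact solutions in moving finite elements. Report 93/01, Oxford University Computing Laboratory, 1993.
\bibitem{DZ} Y. Du and T. A. Zaki. Evolutional deep neural network. \emph{Phys. Rev. E}, 104, 2021.
\bibitem{Fe} D. Fern\'andez. Singular parameters and missing limits in neural PDE solvers. arXiv:2610.06770, 2026.
\bibitem{HWXY} W. Hao, C. Wang, X. Xu, and H. Yang. Deep learning via neural energy descent. arXiv:2302.10424, 2023.
\bibitem{Ji} P. K. Jimack. A best approximation property of the moving finite element method. \emph{SIAM J. Numer. Anal.}, 33, 1996.
\bibitem{KTB} J. Kileel, M. Trager, and J. Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.
\bibitem{Mi} K. Miller. Stabilized moving finite elements for convection dominated problems. \emph{J. Sci. Comput.}, 24, 2005.
\bibitem{MM} K. Miller and R. N. Miller. Moving finite elements. I. \emph{SIAM J. Numer. Anal.}, 18, 1981.
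\bibitem{TS} R. Thrasher and K. Sepehrnoori. On equidistributing principles in moving finite element methods. \emph{J. Comput. Appl. Math.}, 16, 1986.
\bibitem{Ze} P. A. Zegeling. \emph{Moving-Grid Methods for Time-Dependent Partial Differential Equations}. CWI Tract, Amsterdam, 1993.
\bibitem{ZB} P. A. Zegeling and J. G. Blom. A note on the grid movement induced by MFE. \emph{Int. J. Numer. Methods Eng.}, 35, 1992.
\bibitem{ZCVP} H. Zhang, Y. Chen, E. Vanden-Eijnden, and B. Peherstorfer. Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations. arXiv:2404.01145, 2024.
\bibitem{Zu} E. Zuazua. The coercivity gap in neural PDE solvers: parameter escape and functional convergence. arXiv:2606.04018, 2026.
\end{thebibliography}

\appendix

\section{Notations and Definitions}

\subsection{Meshes and Blocks}

\begin{itemize}
\item $\|\cdot\|_E$ is the $L^2(E)$ norm. Norms and integrals without a domain are over $(0,1)$.
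\item Positive constants $c,C$ may depend on $k,b,u,I,\delta$. They never depend on $\nu$, $N$, $\eps$ or the mesh.
\item A \emph{mesh} $X$ consists of \emph{knots} $0<x_1<\dots<x_n<1$, which divide $[0,1]$ into $n+1$ \emph{cells}. If there are at least $k$ cells, we group them into \emph{blocks} of between $k$ and $2k-1$ consecutive cells.
\item A function is \emph{regular} if it lies in $C^{k-2}[0,1]$ and is smooth on each closed cell. All higher derivatives are taken cell by cell, without point masses.
\end{itemize}
If $g$ is smooth and $|g^{(m)}|\ge a$ on an interval $E$, then integrating $g^{(m)}$ against a rescaled bump gives
\begin{equation}\label{eq:bump}
\|g\|_{L^1(E)}\ge c\,a|E|^{m+1},\qquad\|g\|_E\ge c\,a|E|^{m+1/2}.
\end{equation}

\subsection{The Potential of the Residual}

\begin{definition}
The \emph{potential} of a regular function $F$ is
\[
\Psi(y)=\frac{(-1)^k}{(k-1)!}\int_y^1(x-y)^{k-1}F(x)\,dx ,
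\]
so that $\Psi^{(k)}=F$ and $\Psi\in W^{2k-1,\infty}$. We call $F$ \emph{balanced} if it is orthogonal to $\PP_{k-1}$ and to all $(x-x_j)_+^{k-1}$ and $(x-x_j)_+^{k-2}$. Equivalently,
\begin{equation}\label{eq:zeros}
\Psi^{(i)}(0)=\Psi^{(i)}(1)=0\quad(0\le i<k),\qquad\Psi(x_j)=\Psi'(x_j)=0\quad(1\le j\le n).
\end{equation}
\end{definition}

Let $U$ be a $C^{k-1}$ spline of degree $k$ on $X$ with the boundary values of $u$. Define $w$, $z$ and $F$ by
\begin{equation}\label{eq:wzF}
w=U'-u',\qquad z'=bw,\qquad\int z=0,\qquad F=z-\nu w .
\end{equation}
Then $w$ and $F$ are regular, $w^{(k)}=-u^{(k+1)}$, $\int F=0$ and $F'=\mL U-f$.

\begin{lemma}\label{lem:bal}
At a steady state of width $N$, the function $F$ is balanced on the mesh formed by the jumps of $U^{(k)}$, which has at most $N$ knots. Conversely, if $F$ in \eqref{eq:wzF} is balanced on a mesh with $N$ knots, then $U$ is realized by a steady state of width $N$.
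\end{lemma}

\begin{proof}
Elements of $T_\theta$ vanish at $0$ and $1$, and $\int F=0$. After integration by parts, $\theta$ is therefore steady exactly when $F$ is orthogonal to all components of $\partial_x\nabla_\theta\Phi$. The components belonging to $P$ span $\PP_{k-1}$. Modulo $\PP_{k-1}$, those of a neuron with break point $y$ lie in the span of $(x-y)_+^{k-1}$ and $(x-y)_+^{k-2}$. They generate that span if the output weight is nonzero. Every jump of $U^{(k)}$ comes from such a neuron. For the converse, put one neuron at each knot.
\end{proof}

\begin{lemma}\label{lem:block}
Let $F$ be balanced and let $B$ be a block.
\begin{enumerate}[label=(\roman*)]
\item For $i\le2k-2$, $\Psi^{(i)}$ has a zero in $B$. For $i\le k$, $\|\Psi^{(i)}\|_B\le|B|^{k-i}\|F\|_B$.
\item If $F=z-\nu w$ and $z'=bw$, then $\|z\|_B+\|F\|_B\le C(|B|+\nu)\|w\|_B$.
\item If also $|w^{(k)}|\ge c$ on $B$, then $|B|^{k+1/2}\le C\|w\|_B$ and $\|\Psi\|_{L^1(B)}\le C(|B|+\nu)\|w\|_B^2$.
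\end{enumerate}
\end{lemma}

\begin{proof}
The closed block contains at least $k+1$ double zeros of $\Psi$. Rolle's theorem and repeated integration give (i).

For (ii), choose $k+1$ of these points, including both ends of $B$. The divided difference of $\Psi$ at them vanishes. Thus $\int MF=0$, where the B-spline $M$ satisfies $\int_B M=1$ and $0\le M\le k/|B|$ \cite{dB}. Hence $\int Mz=\nu\int Mw$, which gives $|z|\le C(1+\nu/|B|)\|w\|_{L^1(B)}$ on $B$.

For (iii), apply \eqref{eq:bump} on the longest cell of $B$. Then use $\|\Psi\|_{L^1(B)}\le|B|^{k+1/2}\|F\|_B$ and (ii).
\end{proof}

\section{Steady States of Shallow Networks}

\subsection{Preliminaries for Weighted Estimates and Zero Counting}

Let $F$ be balanced, $p$ regular and $\chi$ smooth. Then
\begin{equation}\label{eq:parts}
(-1)^k\int\chi\Psi\,p^{(k+m)}=\int(\chi\Psi)^{(k)}p^{(m)},\qquad m=0,1 .
\end{equation}
To see this, integrate by parts $k$ times on each cell. The boundary terms are $\pm(\chi\Psi)^{(i)}p^{(k+m-1-i)}$ with $0\le i<k$. They vanish at $0$ and $1$. At a knot they vanish if $i\le1$, and they cancel if $i\ge2$ because $p\in C^{k-2}$.

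\begin{lemma}\label{lem:weight}
Let $F$ be balanced, let $\chi$ be smooth, and put $\rho_\chi=\sum_{i=2}^{k+1}|\chi^{(i)}\Psi^{(k+1-i)}|$.
\begin{enumerate}[label=(\roman*)]
\item If $F=z-\nu w$ with $w$ regular and $z'=bw$, and if $\chi(0)=\chi(1)=0$, then
\begin{equation}\label{eq:I1}
\int\big(b\chi+\tfrac\nu2\chi'\big)w^2+(k+1)\int\chi'Fw\le\int|\chi\Psi w^{(k+1)}|+C\int\rho_\chi|w| .
\end{equation}
\item With $\omega=F^{(k)}$,
\begin{equation}\label{eq:I2}
(-1)^k\int\big((k+\tfrac12)\chi'\omega+\chi\omega'\big)\Psi\le\tfrac12\big[\chi F^2\big]_0^1+C\int\rho_\chi|F| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Q=(\chi\Psi)^{(k)}-\chi F$ is $C^1$, vanishes at $0$ and $1$, and satisfies $Q'=k\chi'F+O(\rho_\chi)$. So \eqref{eq:parts} with $m=1$ gives
\begin{equation}\label{eq:comm}
\int F(\chi p'-k\chi'p)=(-1)^k\int\chi\Psi p^{(k+1)}+O\Big(\int\rho_\chi|p|\Big).
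\end{equation}
For (i), take $p=w$. Since $F'=bw-\nu w'$,
\[
\int\chi Fw'=-\int\chi'Fw-\int\big(b\chi+\tfrac\nu2\chi'\big)w^2 .
\]
For (ii), take $p=F$. The left side of \eqref{eq:comm} becomes $\frac12[\chi F^2]_0^1-(k+\frac12)\int\chi'F^2$. By \eqref{eq:parts} with $m=0$ and weight $\chi'$, we have $\int\chi'F^2=(-1)^k\int\chi'\Psi\omega+O(\int\rho_\chi|F|)$.
\end{proof}

The next two lemmas are variants of standard facts about monosplines \cite{Br}. Zeros are counted with multiplicity, up to a maximum of $2k-1$ at each point.

\begin{lemma}\label{lem:zeros}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\Psi\in W^{2k-1,\infty}$ on a closed interval divided into $m$ cells. Suppose that $Y=\Psi^{(2k-1)}$ is monotone on each cell and that $\Psi$ vanishes identically on no subinterval. Then $\Psi$ has at most $2m+2k-2$ zeros.
\item Let $F\not\equiv0$ be balanced. Suppose that on each cell $\omega=F^{(k)}$ is positive, negative or identically zero. Then $\omega$ has the same strict sign on all cells, and $Y$ has a zero in every cell. If $\omega>0$, then $(-1)^k\Psi\ge0$.
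\end{enumerate}
\end{lemma}

\begin{proof}
Part (i): Call two zeros of a function $g$ separated if $g\not\equiv0$ between them. Between consecutive separated zeros, choose a point where $|g|$ is largest. These points and the multiple zeros of $g$ are separated zeros of $g'$. So each differentiation lowers the count by at most one.

If $\Psi$ has $Z$ zeros, then $\Psi^{(2k-2)}$ thus has $Z-2k+2$ distinct separated zeros. They bound $Z-2k+1$ disjoint open intervals, on each of which $Y$ takes both signs. At most $m-1$ of these contain a knot. By monotonicity, at most one lies inside each cell. Hence $Z-2k+1\le2m-1$.

Part (ii): If $\Psi$ vanishes on a subinterval of a cell, then it is a polynomial on that cell and vanishes on all of it. Suppose that this happens, and take a maximal run of cells on none of which $\Psi\equiv0$. One end of the run is a zero of multiplicity $2k-1>k$. The other end has multiplicity at least $k$, and the interior knots are double zeros. This contradicts (i).

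Hence (i) applies on $[0,1]$, and \eqref{eq:zeros} gives equality. So one of the intervals above lies inside each cell, and one surrounds each knot. On the latter, $Y$ has the sign of $\omega$ to the left of the knot and the sign of $-\omega$ to the right. It takes both signs, so the signs of $\omega$ on adjacent cells agree. Finally, $\Psi$ has no zeros beyond \eqref{eq:zeros} and so does not change sign. Its sign follows from $(-1)^k\int\Psi\omega=\int F^2$, a case of \eqref{eq:parts}.
\end{proof}

\begin{lemma}\label{lem:compact}
Fix $N$ and $0<c_1\le C_1$, and let $\mu_m\to0$. Let $F_m$ be balanced on meshes with $N$ knots. Suppose that $0<F_m^{(k)}\le C_1$ on all cells and $F_m^{(k)}\ge c_1$ on cells longer than $\mu_m$. Then the cell lengths are bounded away from zero.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:zeros}(ii), $|\Psi_m^{(2k-1)}|\le C_1$, and all lower derivatives have zeros. Suppose that a cell shrinks to a point along a subsequence. We may assume that the meshes converge and that $\Psi_m\to\Psi$ in $C^{2k-2}$. Then $\Psi^{(2k-1)}$ is strictly increasing on each cell of the limit mesh, and \eqref{eq:zeros} holds for that mesh. By Rolle's theorem, the collapsed cell leaves an interior zero of multiplicity at least $3$, or an end zero of multiplicity at least $k+1$. Both numbers are at most $2k-1$, so this contradicts Lemma \ref{lem:zeros}(i).
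\end{proof}

\subsection{Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $I=[l,r]$, $I_s=[l+s,r-s]$, $e=U-u$ and $\bar b=\max b$. We may assume $\delta<|I|/10$ and $\eps\le1$. We use \eqref{eq:wzF} and the mesh of Lemma \ref{lem:bal}. Throughout, $\nu$ is sufficiently small.

\textbf{Step 1 (An interior bound).}
Since $(z-be)'=-b'e$ and $\int z=0$, we have $\|z\|\le C$. Also $\int zw=\frac12\int b'e^2$. By \eqref{eq:parts}, $|\int Fw|=|\int\Psi u^{(k+1)}|\le C\|F\|$. Therefore
\[
\nu\|w\|^2=\int zw-\int Fw\le C+C\|F\|\le C+C\nu\|w\| ,
\]
which gives $\nu\|w\|^2+\|F\|\le C$.

Apply \eqref{eq:I1} with $\chi=(x(1-x))^{2k+2}$. We have $|\chi^{(i)}|\le C\sqrt\chi$ for $i\le k+1$, and $\|\Psi^{(i)}\|\le\|F\|$ for $i\le k$. Hence $\|\sqrt\chi\,w\|^2\le C+C\|\sqrt\chi\,w\|$, and so
\begin{equation}\label{eq:apriori}
\|w\|_{I_\delta}\le C .
\end{equation}

\textbf{Step 2 (Exponential accuracy in the interior).}
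By \eqref{eq:bump} applied to $e$, every knot-free subinterval of $I$ has length at most $C\eps^{2/(2k+3)}$. For small $\eps$, blocks therefore exist, and those meeting $I_\delta$ lie in $I$. Let $h(s)$ be the greatest length of a block meeting $I_s$. Then $h(\delta)\le C\eps^{2/(2k+3)}$.

Let $K\ge1$, $s\ge\delta$ and $h(s)+\nu\le t\le1/K$. Choose $0\le\chi\le1$ supported in $I_{s+Kt}$, equal to one on $I_{s+2Kt}$, with $|\chi^{(i)}|\le C(Kt)^{-i}$. The blocks meeting its support lie in $I_s$. Estimating \eqref{eq:I1} on each of them by Lemma \ref{lem:block} gives
\[
\|w\|^2_{I_{s+2Kt}}\le C(K^{-1}+t)\|w\|^2_{I_s}\le\tfrac12\|w\|^2_{I_s},
\]
once $K$ is fixed large enough. Iteration, \eqref{eq:apriori} and Lemma \ref{lem:block}(iii) now give, for $\eta>0$ with $s+\eta+t\le 3\delta$,
\begin{equation}\label{eq:decay}
\|w\|^2_{I_{s+\eta}}+h(s+\eta+t)^{2k+1}\le C\,2^{-\eta/(2Kt)} .
\end{equation}
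Take $\eta=\sqrt t$. There is $t_0\le\min\{1/K,(\delta/7)^2\}$ such that, for $4\nu\le t\le t_0$, this implies $h(s+2\sqrt t)+\nu\le t/2$.

Fix $\eps$ so small that $h(\delta)\le t_0/2$. Start from $s=\delta$ and $t=t_0$, and halve $t$ in this way until $t<4\nu$. The total increase of $s$ is at most $7\sqrt{t_0}\le\delta$, so $h(2\delta)+\nu\le4\nu$. Use \eqref{eq:decay} once more, with $s=2\delta$, $t=4\nu$ and $\eta=\delta/2$. For some $c_0>0$,
\begin{equation}\label{eq:expsmall}
W:=\|w\|_{I_{5\delta/2}}\le e^{-c_0/\nu},\qquad h:=h(3\delta)\le e^{-c_0/\nu}.
\end{equation}

\textbf{Step 3 (Removing the homogeneous solution).}
Put $G=\Psi^{(k-1)}$. By Lemma \ref{lem:block}, there is $y\in[r-5\delta,r-4\delta]$ at which $\lambda:=z(y)+b(y)G(y)/\nu$ satisfies $|\lambda|\le C\nu W$. Define
\[
\beta(x)=\int_y^xb,\qquad\tilde z=z-\lambda e^{\beta/\nu},\qquad\tilde w=w-\frac\lambda\nu e^{\beta/\nu}.
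\]
We still have $F=\tilde z-\nu\tilde w$ and $\tilde z'=b\tilde w$.

Let $\gamma=\min\{\delta,c_0/(2\bar b)\}$, and let $E$ be the union of the blocks meeting $[l+3\delta,y+\gamma]$. By \eqref{eq:expsmall}, the derivatives of $\tilde w-w$ up to order $k+1$ tend to zero uniformly on $E$ as $\nu\to0$. Thus $|\tilde w^{(k)}|\ge c$ and $|\tilde w^{(k+1)}|\le C$ on $E$, and Lemma \ref{lem:block} applies to $\tilde z$ and $\tilde w$. Moreover,
\begin{equation}\label{eq:wt}
\|\tilde w\|_E\le CWe^{\delta\bar b/\nu}.
\end{equation}

Fix $A\ge3$ with $A\gamma\min b\ge\int_Ib$, and set
\[
\alpha=\frac{1-\delta}{k+\frac12},\qquad\varphi=\big(e^{-\alpha\beta/\nu}+e^{A\beta/\nu}\big)^{-1},\qquad\|g\|_\varphi^2=\int_E\varphi g^2 .
\]
Then $\nu\varphi'\le\alpha b\varphi$ and $|\varphi^{(i)}|\le C\nu^{-i}\varphi$. In particular, $\varphi$ varies by a bounded factor on each block of $E$.

The function $q=\tilde z+bG/\nu$ satisfies $q(y)=0$ and $\nu q'=bq+(b'-b^2/\nu)G$. Therefore
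\[
|q(x)|\le\frac C{\nu^2}\Big|\int_y^xe^{(\beta(x)-\beta(t))/\nu}|G(t)|\,dt\Big| .
\]
For $t$ between $x$ and $y$,
\[
\sqrt{\varphi(x)/\varphi(t)}\;e^{(\beta(x)-\beta(t))/\nu}\le Ce^{-c|x-t|/\nu},
\]
where $A\ge3$ is used for $x>y$. Young's inequality gives $\|q\|_\varphi\le C\nu^{-1}\|G\|_\varphi$. With Lemma \ref{lem:block},
\begin{equation}\label{eq:zt}
\|\tilde z\|_\varphi\le C\nu^{-1}\|G\|_\varphi\le Ch\|\tilde w\|_\varphi .
\end{equation}

\textbf{Step 4 (The sharp rate).}
Let $E_0$ be the part of $E$ within distance $\nu$ of its ends. Cut off $\varphi$ on $E_0$ to obtain a function $\chi$ supported in $E$, equal to $\varphi$ on $E\setminus E_0$, with $|\chi^{(i)}|\le C\nu^{-i}\varphi$. Insert $F=\tilde z-\nu\tilde w$ into \eqref{eq:I1} for $\tilde w$. By \eqref{eq:zt} and Lemma \ref{lem:block},
\[
\int\big(b\chi-(k+\tfrac12)\nu\chi'\big)\tilde w^2\le C\Big(\nu+\frac h\nu\Big)\|\tilde w\|_\varphi^2 .
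\]
The coefficient on the left is at least $\delta b\varphi$ on $E\setminus E_0$ and at least $-C\varphi$ on $E_0$. Since $\nu+h/\nu\to0$,
\[
\|\tilde w\|_\varphi^2\le C\int_{E_0}\varphi\tilde w^2\le C\exp\Big(-\frac\alpha\nu\Big(\int_Ib-8\delta\bar b\Big)\Big)\|\tilde w\|_E^2 .
\]
The last inequality uses the position of $y$ at the left end of $E$, and the choice of $A$ at the right end.

On $[y-\nu,y]$ we have $\varphi\ge c$, and the knots cut this interval into at most $N+1$ pieces. By \eqref{eq:bump} and convexity, $\|\tilde w\|^2_\varphi\ge c\,\nu^{2k+1}(N+1)^{-2k}$. Combining these estimates with \eqref{eq:wt} gives
\[
N^kW\ge N_*(I)^{k(1-C_0\delta)},
\]
where $C_0$ depends only on $k$, $b$ and $I$. Since $W\le\min\{1,\|U-u\|_{H^1}\}$, both assertions follow after renaming $\delta$.
\end{proof}

The next proof uses two properties of the Brouwer degree \cite{De}. By Borsuk's theorem, a continuous map from a ball centered at the origin of $\R^N$ to $\R^N$ has odd degree if it is odd and nonzero on the boundary. Also, let $\mathcal O\subseteq\R^m\times[0,1]$ be relatively open. If a continuous map $\mathcal O\to\R^m$ has a compact zero set, then its degree is the same on every slice.

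\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $u^{(k+1)}>0$. We prove the statement with $2\delta$ in place of $\delta$, so let $N\ge N_*^{1+2\delta}$ with $\nu$ small.

\textbf{Step 1 (A homotopy).}
For $\tau\in[0,1]$ put $u_\tau=\tau u+(1-\tau)x^{k+1}/(k+1)!$ and $g_\tau=u_\tau^{(k+1)}\ge c$. Let $\Delta$ be the open simplex of meshes with $N$ knots. For $X\in\Delta$, let
\[
V\in\PP_{k-1}+\operatorname{span}\{(x-x_j)_+^{k-1}:1\le j\le N\},
\]
identified with its $N+k$ coefficients. Define
\[
w=V-u_\tau',\qquad z'=\tau bw,\qquad\int z=0,\qquad F=z-\nu w ,
\]
and consider the continuous map
\[
\mathcal G_\tau(X,V)=\big((\Psi^{(i)}(0))_{0\le i<k},\ (\Psi(x_j))_j,\ (\Psi'(x_j))_j\big)\in\R^{2N+k}.
\]
It vanishes exactly when $F$ is balanced, and then $\int w=0$. By Lemma \ref{lem:bal}, a zero of $\mathcal G_1$ gives a steady state with $U(x)=u(0)+\int_0^xV$.

We have $\nu z'=\tau b(z-F)$. With $\mathcal E(x,t)=\exp(-\frac\tau\nu\int_x^tb)$, this gives
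\[
z(x)=z(1)\mathcal E(x,1)+\frac\tau\nu\int_x^1\mathcal E(x,t)b(t)F(t)\,dt .
\]
Since $\int z=0$ and $\int\mathcal E(x,1)\,dx\ge c\nu$, we obtain $\|z\|_{L^\infty}\le C\nu^{-2}\|F\|$. The equations $\nu w=z-F$ and $\nu w'=\tau bw-F'$ then yield
\begin{equation}\label{eq:wF}
\|w\|\le C\nu^{-3}\|F\|,\qquad\|w\|_{W^{k-1,\infty}}\le C\nu^{-k-2}\|F\|_{W^{k-1,\infty}} .
\end{equation}

\textbf{Step 2 (An a priori estimate).}
Let $h$ be the length of the longest cell, and let $\mathcal O$ be the relatively open set of triples $(X,V,\tau)$ with
\begin{equation}\label{eq:O}
h<\nu^2,\qquad\|w\|_{W^{k-1,\infty}}<\nu^2 .
\end{equation}
Consider a zero of $\mathcal G_\tau$ that satisfies \eqref{eq:O} with weak inequalities. For $\omega=F^{(k)}$,
\[
\omega=\nu g_\tau+\tau(bw)^{(k-1)}=\nu g_\tau+O(\nu^2),\qquad\omega'=-\tau bg_\tau+O(\nu).
\]
Thus $c\nu\le\omega\le C\nu$ and $|\omega'|\le(1+C\nu)b\omega/\nu$. Lemma \ref{lem:zeros}(ii) gives $(-1)^k\Psi=|\Psi|$ and a zero of $\Psi^{(2k-1)}$ in each cell. By Lemma \ref{lem:block}(i) and \eqref{eq:bump}, every block satisfies
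\begin{equation}\label{eq:pointwise}
\|\Psi^{(i)}\|_{L^\infty(B)}\le C\nu|B|^{2k-i}\quad(0\le i<2k),\qquad\int_B\omega|\Psi|\ge c\nu^2|B|^{2k+1}.
\end{equation}

Let $B_0=[y_1,y_2]$ be a shortest block, so that $|B_0|\le2k/N$. With $\kappa=(1+\delta)/((k+\frac12)\nu)$, take
\[
\chi(x)=\exp\Big(-\kappa\int_x^{y_1}b\Big)\quad(x\le y_1),\qquad
\chi(x)=-\exp\Big(-\kappa\int_{y_2}^xb\Big)\quad(x\ge y_2).
\]
Join the two pieces smoothly on $B_0$, with $|\chi^{(i)}|\le C|B_0|^{-i}$. The boundary term in \eqref{eq:I2} is nonpositive. Outside $B_0$ we have $\chi'=\kappa b|\chi|$, and so
\[
(k+\tfrac12)\chi'\omega+\chi\omega'\ge\frac{\delta}{2\nu}\,b\,|\chi|\,\omega .
\]

Let $B\ne B_0$ and $\chi_B=\max_B|\chi|$. By \eqref{eq:pointwise}, this block contributes at least $c\nu\chi_B|B|^{2k+1}$ to the left side of \eqref{eq:I2}. Its contribution to the right side is at most
\[
C\chi_B\sum_{i=2}^{k+1}\nu^{2-i}|B|^{2k+i}\le C\nu^2\chi_B|B|^{2k+1},
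\]
which can be absorbed. All integrals over $B_0$ are $O(\nu^2|B_0|^{2k})$. Since $\chi_B\ge N_*^{-2k(1+\delta)}$, we conclude that
\begin{equation}\label{eq:mesh}
\sum_B|B|^{2k+1}\le C\big(N_*^{1+\delta}/N\big)^{2k}\le CN_*^{-2k\delta}.
\end{equation}
Hence $h$ is exponentially small in $1/\nu$. By \eqref{eq:pointwise} and \eqref{eq:wF}, so is $\|w\|_{W^{k-1,\infty}}$. The inequalities \eqref{eq:O} are therefore strict at this zero.

By Lemma \ref{lem:compact}, the meshes of such zeros stay in a compact subset of $\Delta$. The coefficients of $V$ are then bounded by \eqref{eq:O}. So the zero set of $\mathcal G$ in $\mathcal O$ is compact.

Every zero of $\mathcal G_0$ lies in $\mathcal O$. Indeed, $\omega=\nu$ at such a zero, so \eqref{eq:pointwise} holds. Apply \eqref{eq:I2} with $\chi=x$ to the left of $B_0$ and $\chi=x-1$ to its right, joined as before. Now $\omega'=0$, and $\rho_\chi=0$ outside $B_0$. This gives $\sum_B|B|^{2k+1}\le CN^{-2k}$, and \eqref{eq:O} follows as above.

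\textbf{Step 3 (The degree at $\tau=0$).}
For $\tau=0$, the first $N+k$ equations form an invertible linear system for $V$. They say that $V$ is the orthogonal projection of $u_0'$ onto its spline space. Eliminating $V$ leaves a map $\mathcal H:\Delta\to\R^N$ given by $\mathcal H(X)=(\Psi'(x_j))_j$, and $\deg\mathcal G_0=\pm\deg\mathcal H$.

Fix a small $\mu>0$. To each $\xi=(\xi_0,\dots,\xi_N)$ with $\sum_j|\xi_j|=1$, assign the mesh with cell lengths
\[
\mu+(1-(N+1)\mu)|\xi_j| .
\]
Replace $u_0'$ by the $k$-fold integral, starting at $0$, of the step function equal to $\max\{-1,\min\{1,\xi_j/\mu\}\}$ on cell $j$. The construction of $\mathcal H$ then defines a continuous odd map $\widetilde{\mathcal H}(\xi)$ with values in $\R^N$.

At a zero of $\widetilde{\mathcal H}$, the function $F$ is balanced and $F^{(k)}$ is $\nu$ times the step function. By Lemma \ref{lem:zeros}(ii), all $\xi_j$ have the same strict sign. By Lemma \ref{lem:compact}, they all satisfy $|\xi_j|>\mu$ if $\mu$ is small enough. On the set where all $\xi_j>\mu$, the map $\widetilde{\mathcal H}$ equals $\mathcal H$ after an affine change of variables. For small $\mu$, that set contains every zero of $\mathcal H$, again by Lemma \ref{lem:compact}.

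The hemisphere $\xi_0\ge0$ is a graph over the unit $\ell^1$ ball of $\R^N$, and $\widetilde{\mathcal H}$ is odd and nonzero on its boundary. Borsuk's theorem and excision show that $\deg\mathcal H$ is odd.

\textbf{Step 4 (Conclusion).}
By Steps 2 and 3 and homotopy invariance, $\mathcal G_1$ has a zero in $\mathcal O$. For the corresponding steady state, \eqref{eq:wF}, \eqref{eq:pointwise} and \eqref{eq:mesh} give
\[
\|U-u\|_{H^1}\le C\nu^{-2}\Big(\sum_B|B|^{2k+1}\Big)^{1/2}\le C\nu^{-2}\Big(\frac{N_*^{1+\delta}}N\Big)^k\le\Big(\frac{N_*^{1+2\delta}}N\Big)^k .\qedhere
\]
\end{proof}

\end{document}
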